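# Simulated Annealing with Shrinking Local Steps: The Fastest Possible Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Locatelli's class of simulated annealing algorithms on a convex body. Near the record value, these algorithms use a prescribed temperature $c_k\downarrow0$ and step radius $r_k\downarrow0$, and the candidate density may differ from the uniform one by a bounded factor. The known convergence conditions for this class require logarithmic cooling. We prove that radii and densities can be chosen to give convergence for all $s$-Hölder objectives, $0<s\le1$, if and only if $\sum c_k^{1/s}=\infty$. If the factor is limited to $e^{\pm\theta_k}$, with $\theta_k$ nonincreasing, and $c_k=o(1/\log k)$, the criterion for Lipschitz objectives is $\sum\theta_k^2c_k=\infty$. With a fixed factor, a Lipschitz objective and a unique nondegenerate interior minimizer, the candidates can converge at rate $1/k$ in probability in every dimension. No summable rate is compatible with convergence for all smooth objectives.

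**Key Words.** Global optimization, simulated annealing, cooling schedules, lower bounds, controlled random walks.

## 1. Introduction

Consider the problem
$$f^*=\min_{x\in X}f(x),$$
where $X\subset\mathbb R^d$ is a convex body and $f$ is continuous. Write $S(x,r)$ for the closed ball with center $x$ and radius $r$, and $K(x,r)=S(x,r)\cap X$. Given positive constants $\bar\epsilon,\delta_1,\delta_2$ and sequences $c_k\downarrow0$, $r_k\downarrow0$, Locatelli (Ref. 1) studied the following algorithms.

Step 1. Choose $Y_0\in X$, and put $f_0^*=f(Y_0)$ and $k=0$.

Step 2. If $f(Y_k)-f_k^*\le\bar\epsilon$, put $t_k=c_k$ and $R_k=r_k$ (a *cold* iteration). Otherwise, choose any $t_k\ge\delta_1$ and $R_k\ge\delta_2$ (a *free* iteration).

Step 3. Draw a candidate $X_{k+1}$ from a distribution on $K(Y_k,R_k)$.

Step 4. Put $Y_{k+1}=X_{k+1}$ with probability $\min\{1,\exp[(f(Y_k)-f(X_{k+1}))/t_k]\}$, and $Y_{k+1}=Y_k$ otherwise.

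Step 5. Put $f^*_{k+1}=\min\{f_k^*,f(X_{k+1})\}$, increase $k$, and return to Step 2.

The distribution in Step 3 may depend on the past, but it must stay within a constant factor of the uniform distribution. Ref. 1 proves convergence when $c_k$ and $r_k$ decrease at most logarithmically. It closes by asking for weaker assumptions and by suggesting that past observations be used to shape the density.

We determine how fast the cooling can be when the density is shaped as well as possible. Suppose that the density relative to the uniform distribution must lie in $[e^{-\theta_k},e^{\theta_k}]$.

(a) For constant $\theta_k>0$ and $0<s\le1$, some choice of radii and densities converges for all $s$-Hölder functions if and only if $\sum c_k^{1/s}=\infty$. In particular, $c_k=1/(k+1)$ is possible for Lipschitz functions.

(b) For nonincreasing $\theta_k$ and $c_k=o(1/\log k)$, some choice converges for all Lipschitz functions if and only if $\sum\theta_k^2c_k=\infty$. Thus, asymptotically uniform densities already permit polynomial cooling.

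(c) For constant $\theta_k>0$, an algorithm that converges for all Lipschitz functions can have its candidates within $O(1/k)$ of the minimizer, in probability, for every such function with a unique regular minimizer. No summable rate is possible.

When the series in (a) or (b) converges, a single function defeats all radii and densities, even those designed with full knowledge of that function.

Section 2 reviews earlier work, and Section 3 gives the assumptions and the sampling rule. Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 deduces (a)–(c).

## 2. Cooling Conditions in the Literature

On a finite, weakly reversible landscape, Hajek (Ref. 2) showed that annealing converges exactly when $\sum\exp(-d^*/c_k)=\infty$, where $d^*$ is the largest depth of a nonglobal minimum. This condition is unchanged if the positive proposal probabilities are replaced by other fixed positive values. A logarithmic threshold also holds for diffusions (Ref. 3).

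In continuous spaces, arbitrary cooling is possible if the candidate density is bounded below on all of $X$ (Ref. 4). Refs. 5 and 6 let the densities concentrate, but retain long jumps. The results for small Gaussian steps (Ref. 7) and for a fixed radius (Ref. 8) use logarithmic or slower cooling.

For the algorithms of Section 1, put
$$\Delta F_k=\max\{f(y)-f(x):x\in X,\ y\in K(x,r_k)\},\qquad \operatorname{osc}f=\max_Xf-f^*.$$
Assumption 3.3 of Ref. 1 requires the divergence of a series whose $j$th term has the form $\psi^n\exp(-n\Delta F_i/c_{i'})$. Here $\psi\in(0,1)$, $j\le i\le i'$, and the integer $n$ is at least $2\operatorname{diam}X/r_i-1$. For radii at most $\operatorname{diam}X$, convexity gives $n\Delta F_i\ge\operatorname{osc}f$. The assumption therefore implies
$$\sum_k\psi^{\operatorname{diam}X/r_k}\exp(-\operatorname{osc}f/c_k)=\infty .\tag{1}$$
Hence neither $r_k$ nor, for nonconstant $f$, $c_k$ can be $o(1/\log k)$. The theorems of Ref. 1 cover every admissible density. Our convergence theorems concern one explicit choice, and our lower bounds cover all choices.

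Faster convergence has been obtained outside this class by changing the acceptance mechanism (Refs. 9, 10), by using state-dependent diffusion (Ref. 11), and by switching to gradient flow (Ref. 12). Closest in spirit is Ref. 13, where an added velocity field permits arbitrarily fast cooling. That field is determined by the entire Gibbs distribution and has no prescribed bound. Here the control has a prescribed bound, which produces a finite speed limit.

We borrow several ideas. Steering a random walk by a small bias comes from Ref. 14, and steering by a choice between two samples from Ref. 15. The exponential drift estimates are in the style of Ref. 16. Refs. 17 and 18 study how roughness slows Metropolis samplers. We know of no earlier necessary and sufficient cooling condition for local proposals under bounded control.

## 3. Assumptions for the Results

Let $m$ be Lebesgue measure, and let $\mathcal F_k$ be the $\sigma$-algebra of everything determined before the sampling in Step 3 of iteration $k$. The first two assumptions hold throughout.

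**Assumption 3.1.** The set $X$ is compact and convex with nonempty interior, and $f$ is continuous. The sequences $\{c_k\}$ and $\{r_k\}$ are deterministic, positive and nonincreasing, and tend to $0$.

After translation and rescaling, we may suppose that $S(0,2)\subset X$. Any interior point can serve as the origin. Contracting $X$ toward $x$ shows that, for some $\kappa>0$,
$$m(K(x,r))\ge\kappa\, m(S(x,r)),\qquad x\in X,\quad r\le\operatorname{diam}X.\tag{2}$$

**Assumption 3.2.** Given $\mathcal F_k$, the candidate $X_{k+1}$ has a density with values in $[e^{-\theta_k},e^{\theta_k}]$ relative to the uniform distribution on $K(Y_k,R_k)$. The sequence $\{\theta_k\}$ is deterministic, positive and nonincreasing.

A choice of such densities is called a *rule*. Constant $\theta_k$ corresponds to Assumption 3.1 of Ref. 1. A rule may use auxiliary random numbers. Averaging over them, given the observed history, yields a nonrandomized rule with the same bounds and the same law of the process.

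We say that an algorithm *converges on $f$* if, from every starting point, $f_k^*\to f^*$ almost surely and $f(Y_k),f(X_k)\to f^*$ in probability. It *fails on $f$* if $P[\lim f_k^*>f^*]>0$ for every starting point in a neighborhood of the origin.

A candidate that improves the record is always accepted. Hence $f_k^*=f(p_k)$, where $p_k$ is the earliest best point among $Y_0,\dots,Y_k$.

**The Two-Point Rule.** Put
$$\sigma_k=1-e^{-\theta_k},\qquad \tau(a,n)=\sum_{k=a}^{n-1}\sigma_kr_k .$$
The ratio $\sigma_k/\theta_k$ is bounded above and away from zero. Suppose that $\sum\theta_kr_k=\infty$. Divide the iterations into consecutive *epochs* $j=1,2,\dots$, ending the $j$th as soon as the sum of $\sigma_kr_k$ over it reaches $j$.

Independently for each $j$, epoch $j$ *explores* with probability $1/j$. During an exploring epoch, the *target* $\xi_k$ is a fixed point, drawn independently and uniformly from $X$. During the other epochs, $\xi_k=p_k$. These random choices are made in advance and included in $\mathcal F_0$.

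At iteration $k$, draw independent uniform points $U,U'$ in $K(Y_k,R_k)$. With probability $1-\sigma_k$, take $X_{k+1}=U$. Otherwise, take whichever of $U,U'$ is closer to $\xi_k$.

The relative density lies in $[1-\sigma_k,1+\sigma_k]\subset[e^{-\theta_k},e^{\theta_k}]$, so Assumption 3.2 holds. There is one function evaluation per iteration. For this rule, the following condition replaces Assumptions 3.3–3.7 of Ref. 1.

**Assumption 3.3.** We have $\sum\theta_kr_k=\infty$, $r_k=o(\theta_k)$, and $\Delta F_k=o(\theta_kc_k)$.

Thus, the radius is small compared with the temperature. This reverses the ordering suggested by Assumption 3.8 of Ref. 1. Our last assumption is needed only for rates.

**Assumption 3.4.** The function $f$ has a unique global minimizer $x^*$, which is *regular*: for some $\rho,\mu_1,\mu_2>0$ and $\alpha\ge1$, $f$ is convex on $K(x^*,\rho)$ and
$$(\mu_1|x-x^*|)^\alpha\le f(x)-f^*\le(\mu_2|x-x^*|)^\alpha,\qquad x\in K(x^*,\rho).$$

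An interior minimizer near which $f$ is $C^2$ with positive definite Hessian is regular, with $\alpha=2$.

## 4. Convergence Results

In this section the two-point rule is used, with any choice of $t_k\ge\delta_1$ and $R_k\ge\delta_2$ at free iterations. Put
$$D_k=|Y_k-\xi_k|,\qquad D_k'=|Y_{k+1}-\xi_k|.$$
The first lemma gives a drift toward the target that holds up to the boundary of $X$.

**Lemma 4.1.** There is $\gamma>0$, depending only on $X$, such that at every cold iteration with $r_k\le1$ and $\Delta F_k\le\gamma\sigma_kc_k$,
$$E[D_k'^{\,2}\mid\mathcal F_k]\le D_k^2-2\gamma\sigma_kr_kD_k+(d+1)r_k^2 .\tag{3}$$
If also $D_k\ge(d+1)r_k/(\gamma\sigma_k)$, then
$$E[D_k'-D_k\mid\mathcal F_k]\le-\gamma\sigma_kr_k/2.\tag{4}$$

**Proof.** Condition on $\mathcal F_k$, drop the index, and put $x=Y_k$. Define
$$h(y)=|y-\xi|^2-D^2=2\langle y-x,x-\xi\rangle+|y-x|^2=2\langle y-x,y-\xi\rangle-|y-x|^2$$
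and $\phi(y)=\max\{r^2-|y-x|^2,0\}$. The map $y\mapsto y+t(\xi-y)$ sends $X$ into itself for $0\le t<1$. Hence
$$(1-t)^d\int_X\phi(y+t(\xi-y))\,dy\le\int_X\phi(y)\,dy .$$
Differentiate at $t=0$, using dominated convergence. This gives $2E\langle U-x,U-\xi\rangle\le d\,E\phi(U)$, and so $Eh(U)\le dr^2$.

By (2), for every unit vector $e$ the variable $\langle U,e\rangle$ has density at most $C/r$, where $C$ depends only on $X$. Thus $E|\langle U-U',e\rangle|\ge4\gamma r$ for a suitable $\gamma>0$. Since
$$|h(U)-h(U')|\ge2|\langle U-U',x-\xi\rangle|-r^2,$$
we obtain
$$Eh(X_{k+1})=Eh(U)-\tfrac{\sigma}{2}E|h(U)-h(U')|\le(d+1)r^2-4\gamma\sigma rD .$$
Every candidate is rejected with probability at most $\Delta F_k/c_k\le\gamma\sigma$, and $h\ge-2rD$ on $K(x,r)$. Rejection therefore raises the mean by at most $2\gamma\sigma rD$, which proves (3). Inequality (4) follows from $D'-D\le(D'^2-D^2)/(2D)$. □

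The next lemma accounts for free iterations.

**Lemma 4.2.** Let Assumption 3.3 hold and let $\delta>0$. There is $C_\delta<\infty$ such that, for all sufficiently large $a$ and all $n>a$,
$$P[D_k>\delta\text{ for all }k\in[a,n)\mid\mathcal F_0]\le C_\delta/\tau(a,n)$$
whenever $[a,n)$ lies in one exploring epoch or meets no exploring epoch.

**Proof.** We may assume $\delta\le\min\{\delta_2,1\}$. Consider a free iteration with $D_k>\delta$. Let $z$ be the point at distance $\delta/2$ from $Y_k$ on the segment to $\xi_k$. The set $K(z,\delta/4)$ lies in $K(Y_k,R_k)$, and its points are within $D_k-\delta/4$ of $\xi_k$. A candidate in this set is drawn and accepted with probability at least
$$q=e^{-\theta_0}\kappa\,\frac{m(S(0,\delta/4))}{m(X)}\,e^{-\operatorname{osc}f/\delta_1}.$$
Choose $M>0$ with $qe^{M\delta/4}\ge2$. Then $E[e^{-MD_k'}\mid\mathcal F_k]\ge2e^{-MD_k}$.

At a cold iteration with $D_k>\delta$ and $k$ large, (4) and Jensen's inequality give the same bound with $2$ replaced by $1+M\gamma\sigma_kr_k/2$. Since $D_k\le\operatorname{diam}X$, in both cases
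$$E[e^{-MD_k'}-e^{-MD_k}\mid\mathcal F_k]\ge\sigma_kr_k/C_\delta\tag{5}$$
for a suitable constant $C_\delta$.

Within the intervals considered, $D_{k+1}\le D_k'$, because a change of record point makes $D_{k+1}=0$. Hence the sum of $e^{-MD_k'}-e^{-MD_k}$ over any initial part of $[a,n)$ is at most $1$. Sum (5) over the iterations preceding the first one with $D_k\le\delta$, and take expectations. □

**Theorem 4.1.** Under Assumption 3.3, the algorithm with the two-point rule converges on $f$.

**Proof.** Let $x^*$ be a global minimizer and let $\delta>0$. By the Borel–Cantelli lemma, almost surely infinitely many epochs explore with a target in $K(x^*,\delta)$. For each such epoch $j$ that is late enough, Lemma 4.2 bounds by $C_\delta/j$ the probability, given $\mathcal F_0$, that $K(x^*,2\delta)$ is never visited. This probability is therefore zero, and $f_k^*\to f^*$ almost surely.

Now take $\delta$ so small that $|x-y|\le\delta$ implies $|f(x)-f(y)|\le\bar\epsilon$. Fix $T>0$ and $\delta'\in(0,\delta)$. For large $n$, let $a=a(n)$ be the largest integer with $\tau(a,n)\ge T$. Then $a\to\infty$, eventually $\tau(a,n)\le T+1$, and
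$$\sum_{k=a}^{n-1}r_k^2\le(T+1)\sup_{k\ge a}(r_k/\sigma_k)\to0.\tag{6}$$
Eventually $[a,n]$ meets at most two epochs. Thus the event $G_n$ that it meets no exploring epoch has probability tending to $1$.

On $G_n$, every iteration $k\in[a,n)$ with $D_k\le\delta$ is cold, and (3) gives
$$E[D_{k+1}^2\mid\mathcal F_k]\le D_k^2+(d+1)r_k^2.$$
Let $\nu$ be a stopping time with values in $[a,n]$. On $G_n\cap\{D_\nu\le\delta'\}$, optional stopping and (6) yield
$$P\Big[\max_{\nu\le k\le n}D_k>\delta\;\Big|\;\mathcal F_\nu\Big]\le(\delta'/\delta)^2+o(1).\tag{7}$$
Take for $\nu$ the first $k\in[a,n)$ with $D_k\le\delta'$, or $n$ if there is none. By Lemma 4.2,
$$\limsup_nP[|Y_n-p_n|>\delta]\le C_{\delta'}/T+(\delta'/\delta)^2 .$$
Letting $T\to\infty$ and then $\delta'\to0$ shows that $|Y_n-p_n|\to0$ in probability. In particular, iteration $n$ is cold with probability tending to $1$, and then $|X_{n+1}-Y_n|\le r_n$. Uniform continuity of $f$ completes the proof. □

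We now know that $|Y_a-p_a|\to0$ in probability. Applying (7) with $\nu=a$ therefore gives, for every fixed $T$,
$$P\Big[G_n\text{ and }\max_{a\le k\le n}D_k\le\delta\Big]\to1.\tag{8}$$
This leads to a rate. We write $Z_k=O_P(r_k)$ if the sequence $Z_k/r_k$ is bounded in probability.

**Theorem 4.2.** Let $\theta_k$ be constant, let Assumptions 3.3 and 3.4 hold, and suppose that $r_{2k}\ge br_k$ for some $b>0$ and all $k$. Under the two-point rule, $|Y_k-x^*|$ and $|X_k-x^*|$ are $O_P(r_k)$.

**Proof.** Put $\sigma=\sigma_k$ and $v_k=(f_k^*-f^*)^{1/\alpha}$. There is $\bar v>0$ such that $v_k\le\bar v$ implies $p_k\in K(x^*,\rho)$, and hence
$$\mu_1|p_k-x^*|\le v_k\le\mu_2|p_k-x^*|.$$
Take $\delta$ as in the preceding proof. Call iteration $k$ *tame* if its epoch does not explore, $D_k\le\delta$, $v_k\le\bar v$, and $k$ is so large that Lemma 4.1 applies and $e^{-\Delta F_k/c_k}\ge1/2$. Tame iterations are cold. By (8) and Theorem 4.1, all iterations in $[a,n]$ are tame with probability tending to $1$.

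*A drift inequality.* Put $\mu_3=\mu_1/(8\alpha)$. With positive constants $M,A_1,A_2$ chosen below, define
$$H_r(D)=D+A_1r(1-e^{-MD/r}),\qquad Z_k=H_{r_k}(D_k)+A_2v_k,$$
$$\zeta_k=H_{r_k}(D_k')-H_{r_k}(D_k)-A_2\min\{v_k-v_{k+1},\mu_3r_k\}.$$
The function $H_r(D)$ is nondecreasing in both variables. Therefore $Z_{k+1}-Z_k\le\zeta_k$ when $k$ and $k+1$ are tame. At tame iterations, $|\zeta_k|\le Cr_k$ with $C=1+A_1+A_2\mu_3$. Put $B=1+A_1+A_2\mu_2$ and $\gamma'=\min\{1,\gamma\sigma/2\}$. We claim that
$$E[\zeta_k\mid\mathcal F_k]\le-\gamma'r_k\quad\text{if }k\text{ is tame and }Z_k\ge Br_k.\tag{9}$$
Drop the index $k$.

Suppose first that $D\ge r/2$. As in Lemma 4.2, $D'\le D-r/4$ with probability at least $q_1=e^{-\theta}\kappa4^{-d}/2$. Choose $M$ with $q_1e^{M/4}\ge2$. Then
$$E[\zeta\mid\mathcal F_k]\le E[D'-D\mid\mathcal F_k]-A_1re^{-MD/r}.$$
Let $B_0=(d+1)/(\gamma\sigma)$ and $A_1=2e^{MB_0}$. For $D\ge B_0r$, (9) follows from (4). For $D<B_0r$, the right side is at most $r-2r=-r$.

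Suppose next that $D<r/2$. Then $Z\ge Br$ implies $R:=|p-x^*|\ge r$. Put $\beta=\mu_1/(2\mu_2)$ and $t=r/(4R)$, and consider
$$Q=\{p+t(z-p):z\in K(x^*,\beta R)\}\subset K(p,r/2)\subset K(Y_k,r).$$
By (2), the candidate lies in $Q$ with probability at least $q_2=e^{-\theta}\kappa(\beta/4)^d$. The points $z$ satisfy $f(z)-f^*\le v^\alpha/2$. By convexity, $f-f^*\le(1-t/2)v^\alpha$ on $Q$. A candidate in $Q$ thus lowers $v$ by at least $tv/(2\alpha)\ge\mu_3r$. Taking $A_2=(2+A_1)/(q_2\mu_3)$ gives
$$E[\zeta\mid\mathcal F_k]\le(1+A_1)r-A_2q_2\mu_3r=-r.$$
This proves (9).

*The tail estimate.* Let $\tilde\zeta_k=\zeta_k$ when the condition in (9) holds, and $\tilde\zeta_k=-\gamma'r_k$ otherwise. Since $e^y\le1+y+y^2$ for $|y|\le1$, there are constants $\lambda,\omega>0$ such that
$$E[e^{\lambda\tilde\zeta_k/r_j}\mid\mathcal F_k]\le1-\lambda\gamma'b+\lambda^2C^2\le e^{-\omega},\qquad j<k\le2j.\tag{10}$$
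At tame iterations, $Z_k\le\bar Z:=\delta+A_1r_0+A_2\bar v$. Fix $T>\bar Z/\gamma'$. Suppose that all of $[a,n]$ is tame and $Z_n>\Lambda r_n$.

If $Z_k\ge Br_k$ throughout $[a,n)$, then $\sum_{k=a}^{n-1}\tilde\zeta_k\ge-\bar Z$. The conditional means sum to at most $-\gamma'T$. By (6) and Chebyshev's inequality for the martingale part, this event has probability $o(1)$.

Otherwise, let $j$ be the last index in $[a,n)$ with $Z_j<Br_j$, and put $i=\min\{n,2j\}$. Then
$$\sum_{k=j+1}^{i-1}\tilde\zeta_k\ge Z_i-(B+C)r_j .$$
Here $Z_i\ge0$, and $Z_i\ge\Lambda br_j$ if $i=n$. For a given $j$, (10) and Markov's inequality bound the probability by a constant times $e^{-\omega j}$ if $2j<n$, and by a constant times $e^{-\lambda b\Lambda-\omega(n-j)}$ otherwise. Summing over $j\in[a,n)$ gives
$$\limsup_nP[Z_n>\Lambda r_n]\le C'e^{-\lambda b\Lambda},$$
with $C'$ independent of $\Lambda$.

Finally, at a tame iteration, $|Y_n-x^*|\le D_n+v_n/\mu_1$ and $|X_{n+1}-Y_n|\le r_n\le r_{n+1}/b$. □

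## 5. Nonconvergence Results

From now on the rule is arbitrary and may depend on $f$. We begin with three observations.

First, each example is prescribed, and nonnegative, on a ball about $0$ of radius at most $1$. We extend it with the same regularity, cut it off outside $S(0,5/4)$, and subtract a small smooth bump near a point of norm $3/2$. This gives a unique global minimizer with $f^*<0$. To prove failure, it suffices to confine the iterates, with positive probability, to a ball on which $0\le f\le\bar\epsilon$. Until they leave that ball, all iterations are cold.

Second, at every iteration the candidate lies within any prescribed distance of $Y_k$ with probability bounded away from zero. Thus,
$$P[|Y_k|<\rho\text{ for all }k\le k_0]>0\qquad\text{for all }k_0\text{ and all }\rho>|Y_0|.\tag{11}$$

Third, let $u=|x|\ge2r$, let $U$ be uniform on $S(x,r)$, and let $n(t)$ be the density of $|U|-u$. In polar coordinates, $m(S(x,r))\,n(t)$ equals $(u+t)^{d-1}$ times the surface measure of the cap
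$$\{e:|e|=1,\ t^2+u(u+t)|e-x/u|^2\le r^2\},$$
with counting measure when $d=1$. For $t>0$, the cap for $t$ is contained in the cap for $-t$. Consequently,
$$\sup n\le\frac{C_d}{r},\qquad n(t)\le\Big(\frac{u+t}{u-t}\Big)^{d-1}n(-t)\quad(0\le t\le r),\qquad\int_{r/2}^rn(-t)\,dt\ge4^{-d}.\tag{12}$$
The last bound follows by considering the ball of radius $r/4$ centered at $x-3rx/(4u)$.

The first theorem shows that, under fast cooling, only iterations with $r_k\lesssim\theta_kc_k$ help in climbing a smooth wall.

**Theorem 5.1.** For every $\eta>0$ there is $f\in C^\infty$, depending only on $X,\bar\epsilon,\theta_0,\eta$, on which the algorithm fails whenever $c_k\log k\to0$ and
$$\sum_{k:\ r_k\le\eta\theta_kc_k}\theta_kr_k<\infty.\tag{13}$$

**Proof.** The constants $C$ and $A\ge4$ below depend only on $d$ and $\theta_0$. Put $L=8A/\eta$, and choose $\rho\in(0,1/6]$ with $6L\rho\le\bar\epsilon$. Let $f$ be smooth on $S(0,6\rho)$, with $0\le f\le\bar\epsilon$ and $f(x)=L|x|$ for $\rho\le|x|\le6\rho$. Put $\lambda_k=L/(2c_k)$.

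Consider a cold iteration with $2\rho\le|Y_k|\le5\rho$, where $k$ is so large that $r_k\le\rho$ and $\lambda_k\ge4dA/\rho$. Drop the index, and set
$$J=E[e^{\lambda(|Y_{k+1}|-|Y_k|)}\mid\mathcal F_k]-1,\qquad\vartheta=2\theta+2dr/\rho\le2\theta_0+2d .$$
A proposal that increases the norm by $t>0$ is accepted with probability $e^{-2\lambda t}$, and so contributes $e^{-\lambda t}(1-e^{-\lambda t})$ to $J$. One that decreases the norm by $t$ contributes $-(1-e^{-\lambda t})$. By (12), $n(t)\le e^{2dr/\rho}n(-t)$. Assumption 3.2 then gives
$$J\le e^{-\theta}\int_0^r(1-e^{-\lambda t})(e^{\vartheta-\lambda t}-1)\,n(-t)\,dt.\tag{14}$$

Suppose that $\lambda r\ge A\vartheta$. The integrand is positive only for $t<\vartheta/\lambda$, and by (12) this range contributes at most $C\vartheta^3/(\lambda r)\le C\vartheta^2/A$. For $t\ge r/2$ we have $\lambda t\ge2\vartheta$, so this range contributes at most
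$$-4^{-d}(1-e^{-\vartheta})^2\le-\vartheta^2/C.$$
These constants $C$ do not depend on $A$. We can therefore fix $A$ so that $J\le0$.

Suppose instead that $\lambda r<A\vartheta$. Since $2dAr/\rho\le\lambda r/2$, we get $\lambda r\le4A\theta$, that is, $r\le\eta\theta c$. It also follows that $\vartheta\le4\theta$. By (14), $J\le\lambda r(e^\vartheta-1)\le C\lambda\theta r$.

In both cases $1+J\le e^{\lambda_k\beta_k}$, where $\beta_k=C\theta_kr_k$ if $r_k\le\eta\theta_kc_k$, and $\beta_k=0$ otherwise. By (13), for $k_0$ large,
$$b_k:=4\rho+\sum_{i=k_0}^{k-1}\beta_i\le5\rho,\qquad k\ge k_0.$$
Work on the event in (11). Let $\nu$ be the first $k\ge k_0$ with $|Y_k|>b_k$, and put
$$V_k=\min\{1,e^{\lambda_k(|Y_k|-b_k)}\}.$$
Since $\lambda_k$ is nondecreasing, $V_{k+1}\le e^{\lambda_k(|Y_{k+1}|-b_{k+1})}$. For $k_0\le k<\nu$, the conditional mean of the right side is at most $V_k$ if $|Y_k|\ge2\rho$. If $|Y_k|<2\rho$, the right side is at most $e^{-\lambda_k\rho}$. Optional stopping gives
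$$P[\nu<\infty\mid\mathcal F_{k_0}]\le e^{-3\lambda_{k_0}\rho}+\sum_{k\ge k_0}e^{-\lambda_k\rho}.$$
Since $c_k\log k\to0$, this is less than $1$ for large $k_0$. □

For Hölder functions, we place walls at every scale. These walls are themselves rough, so the preceding drift computation is unavailable. Instead, we find on each wall a band of function values from which a one-step fall always has probability bounded away from zero.

**Theorem 5.2.** Let $0<s<1$ and $A>0$. There is an $s$-Hölder function, depending only on $X,\bar\epsilon,\theta_0,s,A$, on which the algorithm fails whenever
$$\sum_kr_k\exp(-Ar_k^s/c_k)<\infty.\tag{15}$$

**Proof.** *The function.* Take an even integer $M$ with $M^{1-s}\ge3$, and consider the classical Takagi–Knopp series
$$W_0(t)=\sum_{j\ge0}M^{-js}\operatorname{dist}(M^jt,\mathbb Z).$$
It is $s$-Hölder, since $\sum_jM^{-js}\min\{M^jh,1\}=O(h^s)$. Between $t\in M^{-j}\mathbb Z$ and $t+M^{-j}/2$, the $j$th term increases by $M^{-js}/2$. The later terms vanish at both points. The earlier terms change in total by at most
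$$\frac{M^{-js}}{2(M^{1-s}-1)}\le\frac{M^{-js}}4.$$
Hence a positive multiple $W$ of $W_0$ satisfies $W\ge0$, $W(0)=0$ and $|W(t)-W(t')|\le|t-t'|^s$. Moreover, for some $a_0>0$, every interval of length $h\le1$ contains points $t<t'$ with $W(t')-W(t)\ge a_0h^s$.

Choose an integer $N\ge3$ with $a_0N^s\ge3$, and put
$$b=(8N+18)^{-1/s},\qquad q=e^{-\theta_0}b^d,\qquad L=A/(qb^s).$$
Choose $\rho\in(0,1/2]$ with $L(2\rho)^s\le\bar\epsilon$, and let $f(x)=LW(|x|)$ on $S(0,2\rho)$. Let $\nu$ be the first $k$ with $|Y_k|>\rho$.

*The bands.* Fix $\ell=2^{-j}\le\min\{\rho,1/N\}$. The set $I_j=\{k:\ell/2<r_k\le\ell\}$ is a finite, possibly empty, interval of integers. Call $k$ *active* if $k\in I_j$ and $k<\nu$.

For $i\ge1$, consider the window $J_i=[iN\ell,(i+1)N\ell]$ and its enlargement $J_i^+=J_i+[-\ell,\ell]$. Choose $\alpha_i<\alpha_i'$ in $J_i$ with
$$W(\alpha_i')-W(\alpha_i)\ge3\ell^s.$$
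Divide $J_i^+$ into $4N+8$ closed cells of length $\ell/4$, and put $w=(b\ell)^s=\ell^s/(8N+18)$. By the pigeonhole principle, there is an interval
$$(u_i,u_i+2w)\subset(W(\alpha_i)+\ell^s,\ W(\alpha_i)+2\ell^s)$$
that contains none of the minimum values of $W$ on these cells. Define
$$\Gamma_i=\{x:|x|\in J_i^+,\ u_i+w<W(|x|)<u_i+2w\}.$$

Suppose that $k$ is active and $Y_k\in\Gamma_i$. The minimum of $W$ on a cell containing $|Y_k|$ is below $u_i+2w$, and hence is at most $u_i$. So there is a point $z$ on the ray through $Y_k$ with $|z-Y_k|\le\ell/4$ and $W(|z|)\le u_i$. The ball $S(z,b\ell)$ lies in $S(Y_k,r_k)$, and $W(|\cdot|)\le u_i+w$ on it. Every candidate in this ball is a descent step. Thus
$$P[W(|Y_{k+1}|)\le u_i+w\mid\mathcal F_k]\ge P[X_{k+1}\in S(z,b\ell)\mid\mathcal F_k]\ge q.\tag{16}$$

*Ascents are rare.* Say that an *ascent of window $i$ starts at $k$* if, for some $k'>k$:

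- the iterations $k,\dots,k'-1$ are active;
- $|Y_k|\in J_i^+$ and $W(|Y_k|)\le u_i+w$;
- $Y_n\in\Gamma_i$ for $k<n<k'$, and $W(|Y_{k'}|)\ge u_i+2w$.

Condition on $\mathcal F_k$, where $k$ is active and satisfies the second requirement. For $n>k$, put
$$V_n=\exp\{q[f(Y_n)-L(u_i+w)]/c_k\}\quad\text{if }W(|Y_n|)>u_i+w,$$
and $V_n=0$ otherwise.

At an active iteration $n\ge k$, a candidate that raises $f$ by $yc_k>0$ is accepted with probability at most $e^{-y}$, because $c_n\le c_k$. Given any candidate, the mean of $\exp\{q[f(Y_{n+1})-f(Y_n)]/c_k\}$ is therefore at most
$$1+\sup_{y\ge0}e^{-y}(e^{qy}-1)\le1+q,$$
where we used $e^{qy}-1\le q(e^y-1)$. Hence $E[V_{k+1}\mid\mathcal F_k]\le2$.

If $n>k$ is active and $Y_n\in\Gamma_i$, the candidates in (16) make $V_{n+1}=0$. It follows that
$$E[V_{n+1}\mid\mathcal F_n]\le(1-q)(1+q)V_n\le V_n.$$
Stop at the first $n>k$ that is inactive or has $Y_n\notin\Gamma_i$. An ascent makes the stopped value at least $e^{qLw/c_k}=e^{A\ell^s/c_k}$. By Markov's inequality, its conditional probability is at most $2e^{-Ar_k^s/c_k}$.

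Let $Q_j$ count the pairs $(i,k)$ for which an ascent of window $i$ starts at $k\in I_j$. Each point lies in at most two enlarged windows, and $\ell<2r_k$ on $I_j$. For $k_0$ no later than the start of $I_j$, we conclude that
$$E[2^{-j}Q_j\mid\mathcal F_{k_0}]\le8\sum_{k\in I_j}r_ke^{-Ar_k^s/c_k}.\tag{17}$$

*Outward motion requires ascents.* Suppose that, during active iterations, the norm passes from at most $iN\ell$ to at least $(i+1)N\ell$. In this passage, take the first time $n'$ with $|Y_{n'}|\ge\alpha_i'$ and the last earlier time $n$ with $|Y_n|\le\alpha_i$. Steps have length at most $\ell$, so the norm stays in $J_i^+$ from $n$ to $n'$. Also,
$$W(|Y_n|)\le W(\alpha_i)+\ell^s\le u_i,\qquad W(|Y_{n'}|)\ge W(\alpha_i')-\ell^s\ge u_i+2w.$$
An ascent of window $i$ therefore occurs between these times. Consequently, the net increase of the norm over the active iterations of $I_j$ is at most $N2^{-j}(Q_j+2)$.

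Let $j_0$ be large and let $k_0$ be the first index with $r_{k_0}\le2^{-j_0}$. By (11), the event that $|Y_k|<\rho/2$ for all $k\le k_0$ has positive probability when $|Y_0|<\rho/2$. On this event, $\nu<\infty$ implies
$$\sum_{j\ge j_0}N2^{-j}(Q_j+2)\ge\rho/2.$$
By (17) and Markov's inequality,
$$P[\nu<\infty\mid\mathcal F_{k_0}]\le\frac{2N}{\rho}\Big(4\cdot2^{-j_0}+8\sum_{k\ge k_0}r_ke^{-Ar_k^s/c_k}\Big).$$
By (15), this is less than $1$ for large $j_0$. □

If only continuity is assumed, the logarithmic barrier remains.

**Theorem 5.3.** If $c_k\log k\to0$, then for every sequence of radii there is a continuous function on which the algorithm fails under every rule.

**Proof.** Choose a continuous nondecreasing function $\varphi$ that vanishes on $[0,1/2]$ and satisfies
$$\varphi(1/2+r_k/k^2)\ge2c_k\log k,\qquad k\ge2.$$
This is possible because $r_k/k^2$ decreases strictly to $0$ and $\sup_{i\ge k}c_i\log i\to0$. Let $f(x)=\varphi(|x|)$ on $S(0,1)$.

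Suppose that $k$ is large and all iterates so far lie in $S(0,1/2)$. By (12), the candidate has norm in $(1/2,1/2+r_k/k^2)$ with probability $O(k^{-2})$. A candidate of larger norm is accepted with probability at most $k^{-2}$. The conditional exit probabilities are thus summable, and (11) completes the proof. □

## 6. Necessary and Sufficient Conditions

We now combine Sections 4 and 5. We use the Abel–Dini theorem: if $w_k>0$ and $\sum w_k=\infty$, then $\eta_k=(1+\sum_{i\le k}w_i)^{-1}$ decreases to $0$ and $\sum\eta_kw_k=\infty$.

**Theorem 6.1.** Let $\theta_k=\theta>0$, let $0<s\le1$, and let $\{c_k\}$ be given. There exist radii and a rule for which the algorithm converges on every $s$-Hölder function if and only if
$$\sum_kc_k^{1/s}=\infty.$$
If the series converges, there is one $s$-Hölder function on which the algorithm fails for all radii and all rules.

**Proof.** If the series diverges, take $w_k=c_k^{1/s}$ and $r_k=\eta_kc_k^{1/s}$. Every $s$-Hölder function has $\Delta F_k=O(\eta_k^sc_k)$, so Theorem 4.1 applies.

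Suppose that the series converges. If $s<1$, use Theorem 5.2 with $A=1$, noting that $\sup_{r>0}re^{-r^s/c}$ is a constant multiple of $c^{1/s}$. If $s=1$, monotonicity gives $kc_k\to0$. Theorem 5.1 then applies with $\eta=1$, since the sum in (13) is at most $\theta^2\sum c_k$. □

The next result gives the exact tradeoff between bias and temperature.

**Theorem 6.2.** Let $\{\theta_k\}$ and $\{c_k\}$ be given, with $c_k\log k\to0$. There exist radii and a rule for which the algorithm converges on every Lipschitz function if and only if
$$\sum_k\theta_k^2c_k=\infty.$$
If the series converges, there is one $C^\infty$ function on which the algorithm fails for all radii and all rules.

**Proof.** If the series diverges, take $w_k=\theta_k^2c_k$ and $r_k=\eta_k\theta_kc_k$. Assumption 3.3 holds for every Lipschitz function, so Theorem 4.1 applies. If the series converges, it dominates the sum in (13) for $\eta=1$, whatever the radii. □

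The same arguments settle prescribed power laws. Suppose that
$$c_k=(k+1)^{-\beta_c},\qquad r_k=(k+1)^{-\beta_r},\qquad \theta_k=(k+1)^{-\beta_\theta},$$
with $\beta_c,\beta_r>0$ and $\beta_\theta\ge0$. By Theorem 4.1, and Theorem 5.1 with $\eta=1/2$, some rule converges on all Lipschitz functions exactly when
$$\beta_c+\beta_\theta<\beta_r\le1-\beta_\theta .$$

Finally, we determine the attainable accuracy of the candidates.

**Theorem 6.3.** Let $\theta_k=\theta>0$, and let $\epsilon_k\downarrow0$ be positive with $\inf_k\epsilon_{2k}/\epsilon_k>0$.

(i) If $\sum\epsilon_k=\infty$, some algorithm converges on every Lipschitz function and has $|X_k-x^*|=O_P(\epsilon_k)$ for every Lipschitz function satisfying Assumption 3.4.

(ii) If $\sum\epsilon_k<\infty$, an algorithm that has $|X_k-x^*|=O_P(\epsilon_k)$ on even one function fails on some $C^\infty$ function.

**Proof.** For (i), apply Theorems 4.1 and 4.2 with $r_k=\epsilon_k$ and $c_k=\sqrt{\epsilon_k}$.

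For (ii), note that $R_k\ge r_k$ for large $k$. By (2),
$$P[|X_{k+1}-x^*|\le tr_k]\le e^\theta t^d/\kappa,\qquad t>0.\tag{18}$$
The assumed rate therefore forces $r_k=O(\epsilon_{k+1})$, so $\sum r_k<\infty$. Take $f=0$ on $S(0,1)$, extended as in Section 5, and choose $k_0$ with $\sum_{k\ge k_0}r_k<1/2$. On the event in (11) with $\rho=1/2$, the iterates never leave $S(0,1)$. □

By (1) and (18), the schedules of Ref. 1 cannot give the candidates any rate $o(1/\log k)$. Theorem 6.3 gives the rate $1/k$ within the same class of algorithms.

## 7. Conclusions

In Locatelli's class, a bounded bias of the candidate density permits polynomial cooling, provided that the radius shrinks fast enough relative to the temperature. The exact limit is $\sum c_k^{1/s}=\infty$ for $s$-Hölder functions and a fixed bias bound. For Lipschitz functions, a nonincreasing bias bound and $c_k=o(1/\log k)$, it is $\sum\theta_k^2c_k=\infty$. A rule that only compares two distances attains both limits, and complete knowledge of the objective cannot improve them.

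The results are asymptotic. They give no dimension-free bound on the time needed to find the basin of the global minimizer, and the lower bounds do not cover algorithms that adapt $c_k$ or $r_k$ to the observations. The exact criterion when both $s<1$ and $\theta_k\to0$ remains open.

## References

1. Locatelli, M., *Simulated Annealing Algorithms for Continuous Global Optimization: Convergence Conditions*, Journal of Optimization Theory and Applications, Vol. 104, pp. 121–133, 2000.
2. Hajek, B., *Cooling Schedules for Optimal Annealing*, Mathematics of Operations Research, Vol. 13, pp. 311–329, 1988.
3. Holley, R. A., Kusuoka, S., and Stroock, D. W., *Asymptotics of the Spectral Gap with Applications to the Theory of Simulated Annealing*, Journal of Functional Analysis, Vol. 83, pp. 333–347, 1989.
4. Bélisle, C. J. P., *Convergence Theorems for a Class of Simulated Annealing Algorithms on $\mathbb R^d$*, Journal of Applied Probability, Vol. 29, pp. 885–895, 1992.
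5. Yang, R. L., *Convergence of the Simulated Annealing Algorithm for Continuous Global Optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 691–716, 2000.
6. Gerber, M., and Bornn, L., *Convergence Results for a Class of Time-Varying Simulated Annealing Algorithms*, arXiv:1511.07304, 2015.
7. Gelfand, S. B., and Mitter, S. K., *Metropolis-Type Annealing Algorithms for Global Optimization in $\mathbb R^d$*, SIAM Journal on Control and Optimization, Vol. 31, pp. 111–131, 1993.
8. Locatelli, M., *Convergence Properties of Simulated Annealing for Continuous Global Optimization*, Journal of Applied Probability, Vol. 33, pp. 1127–1140, 1996.
9. Rubenthaler, S., Rydén, T., and Wiktorsson, M., *Fast Simulated Annealing in $\mathbb R^d$ and an Application to Maximum Likelihood Estimation*, arXiv:math/0609353, 2006.
10. Choi, M. C. H., *An Improved Variant of Simulated Annealing That Converges under Fast Cooling*, arXiv:1901.10269, 2019.
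11. Engquist, B., Ren, K., and Yang, Y., *Adaptive State-Dependent Diffusion for Derivative-Free Optimization*, arXiv:2302.04370, 2023.
12. Kontoyiannis, I., and Meyn, S., *Fast PAC Global Optimization via Restarted Langevin: Exploration, Exploitation, and Degenerate Cooling*, arXiv:2609.06196, 2026.
13. Molin, V., Ringh, A., Schauer, M., and Sharma, A., *Controlled Stochastic Processes for Simulated Annealing*, arXiv:2504.08506, 2025.
14. Azar, Y., Broder, A. Z., Karlin, A. R., Linial, N., and Phillips, S., *Biased Random Walks*, Combinatorica, Vol. 16, pp. 1–18, 1996.
15. Georgakopoulos, A., Haslegrave, J., Sauerwald, T., and Sylvester, J., *The Power of Two Choices for Random Walks*, arXiv:1911.05170, 2019.
16. Hajek, B., *Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications*, Advances in Applied Probability, Vol. 14, pp. 502–525, 1982.
17. Plecháč, P., and Simpson, G., *Sampling from Rough Energy Landscapes*, arXiv:1903.09998, 2019.
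18. Vogrinc, J., and Kendall, W. S., *Counterexamples for Optimal Scaling of Metropolis–Hastings Chains with Rough Target Densities*, arXiv:1910.09485, 2019.
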